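\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\D}{\mathbb D}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}

\title{Boundary Controllability Between Rapidly Decreasing States for the Heat
Equation in Simply Connected Planar Domains:\\ the Critical Hardy Number Is Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $w_t=\Delta w$, $w|_{\partial\Omega}=u$, $t\in(0,T)$, with bounded
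controls and bounded states in an arbitrary simply connected domain
$\Omega\subsetneq\R^2$. Let $h$ be the Hardy number of $\Omega$. If $h>2$, then
$L^2(\Omega)$ has a dense subspace of states decreasing faster than every Gaussian,
each of which can be steered exactly to any other in any time. In particular, the
null-controllable states are dense. If $h<2$, then only the zero solution joins two
states decreasing faster than every Gaussian. The case $h=2$ is left open in general.
For starlike domains, we prove that the initial and end states determine the control
if and only if the domain contains a quadrant. Several examples are given.

\smallskip\noindent
\emph{Key words:} heat equation, controllability, unbounded domain, Hardy number,
backward uniqueness.
\end{abstract}

\section{Introduction}\label{s1}

Let $\Omega\subsetneq\R^2$ be a simply connected domain, and let $T>0$. The subject of
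this paper is the control system
\begin{align}
&w_t=\Delta w, && x\in\Omega,\ t\in(0,T),\label{eq}\\
&w=u, && x\in\partial\Omega,\ t\in(0,T),\label{bc}\\
&w(\cdot,0)=w^0, && x\in\Omega,\label{ic}
\end{align}
in which the control $u$ and the state $w$ are bounded. The domain may be unbounded,
and its boundary need not be regular (see Definition \ref{def}).

In a smooth bounded domain, every state is null-controllable \cite{FI,LR}. The same is
true in a strip, with $L^2$ states and controls \cite{Mi}. A half-plane behaves
differently. Fardigola and Khalina \cite{FKh} proved that the system is approximately
controllable there by bounded controls, and they constructed such controls from
Hermite functions. However, no nonzero state in $L^2$ or $L^\infty$ can be steered
exactly to zero \cite{MZ,ESS}. The contrast between these situations is stressed in
\cite{FKh}. We ask which property of a domain is responsible for it.

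The transition has been studied in sectors. Escauriaza found a nonzero
null-controllable state in each sector of opening less than $90^\circ$ by applying the
Appell transform to a harmonic function (see \cite{LS}). There are no such states if
the opening is at least $110^\circ$ \cite{LS}, $99^\circ$ \cite{WW}, or $95^\circ$
\cite{Ru}. These three results also allow lower order terms. For openings greater than
$90^\circ$, the initial and end states determine the control (see \cite{Ru}, where the
case of the heat equation is credited to Li). According to \cite{LS,Ru}, Gurarii and
Matsaev \cite{GM} announced that the right angle is critical for the heat equation and
that the question reduces to one about the Laplacian, but no proof seems to have been
published. We know of no criterion that applies to general simply connected domains.

We show that the relevant quantity is the \emph{Hardy number} \cite{Ha}
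\[
h(\Omega)=\sup\{p>0\mid g\in H^p\},
\]
where $g$ maps the unit disc conformally onto $\Omega$ and $H^p$ is the Hardy space.
A sector of opening $\alpha$ has Hardy number $\pi/\alpha$. Our results are these.
\begin{itemize}
\item Let $h(\Omega)>2$ and $2<p<h(\Omega)$. Then $L^2(\Omega)$ has a dense subspace any
two elements of which are joined, in any time, by a solution satisfying
$|w|\le Ce^{-|x|^p}$ (Theorem \ref{thpos}).
\item Let $h(\Omega)<2$. Then a bounded solution whose initial and end states decrease
faster than every Gaussian is zero (Theorem \ref{thneg}).
\item Let $\Omega$ be starlike. Then the initial and end states determine the solution,
and hence the control, iff $\Omega$ contains a quadrant (Corollary \ref{star}).
\end{itemize}
By Burkholder's theorem \cite{Bu}, $h(\Omega)>2$ means that the exit time of Brownian
motion from $\Omega$ has a finite moment of some order greater than one, and
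$h(\Omega)<2$ means that it has an infinite moment of some order less than one. Thus
the answer depends on the conformal geometry of the domain rather than on its size. For
instance, the first alternative holds in the plane slit along five symmetric rays or
along one sufficiently tight logarithmic spiral.

The results have three limitations. They do not settle the case $h(\Omega)=2$ in
general. Theorem \ref{thpos} concerns a dense subspace and not all rapidly decreasing
states. Theorem \ref{thneg} assumes decay of both states, so it is an uncertainty
principle (cf.\ \cite{EKPV} for the whole space) rather than unrestricted backward
uniqueness.

Our solutions have the form $\sum_n v^{(n)}(t)\omega_n(x)$, where $v$ is a Gevrey
function and $\Delta\omega_{n+1}=\omega_n$. Such series underlie the flatness method
\cite{LMR,MRR}. The controls in \cite{FKh0,FKh}, which imitate finite sums of time
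derivatives of the Dirac distribution, are related to them. The difficulty is to find
functions $\omega_n$ that decrease along all ends of $\Omega$, remain bounded up to a
rough boundary, and tend to zero faster than $1/n!$. We obtain them by duality from a
maximum principle whose weight is uniformly superharmonic in the hyperbolic metric.
Maximum principles were used for weighted $\db$-estimates by Berndtsson \cite{Be}. For
the negative result, we propagate smallness along a hyperbolic geodesic.

Section \ref{s2} contains notation. In Section \ref{s3}, we state the problem and prove
three local estimates. The cases $h(\Omega)>2$ and $h(\Omega)<2$ are treated in Sections
\ref{s4} and \ref{s5}. Examples are collected in Section \ref{s6}.

\section{Notation}\label{s2}

We identify $\R^2$ with $\C$, so that $\Delta=4\partial\db$. The unit disc is $\D$, and
$\jp x=(1+|x|^2)^{1/2}$. Functions may be complex-valued. Integrals over planar sets are
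taken with respect to area. The letters $c$ and $C$ denote positive constants that may
change from line to line. After a translation, we may assume that $0\in\Omega$.

For $y\in\Omega$, let $\phi_y:\Omega\to\D$ be the conformal map with $\phi_y(y)=0$ and
$\phi_y'(y)>0$. Put
\[
\phi=\phi_0,\qquad g=\phi^{-1},\qquad r(y)=1/\phi_y'(y),\qquad d(y)=\dist(y,\partial\Omega).
\]
We use the theorems of Koebe and Prawitz \cite[Chap.~2]{Du}. We have $d\le r\le4d$, hence
$r(x)\le C\jp x$. Let $B_x$ be the disc with centre $x$ and radius $r(x)/16$. On $B_x$, the
functions $r$ and $\jp\cdot$ are comparable to their values at $x$.

The hyperbolic distance $\ell$ is defined by $|\phi_y(x)|=\tanh(\ell(x,y)/2)$. Put
$Q(a,s)=\{x\in\Omega\mid \ell(x,a)<s\}$. With constants depending only on $s$,
\begin{equation}\label{koebe}
|x-a|\le C_sr(a),\quad d(x)\ge c_sr(a),\quad |\phi_a'(x)|\le C_s/r(a),\qquad x\in Q(a,s).
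\end{equation}
For $\zeta=\phi(x)$ and $\eta=\phi(y)$, put
\begin{equation}\label{k}
k(x,y)=1-|\phi_y(x)|^2=\frac{(1-|\zeta|^2)(1-|\eta|^2)}{|1-\bar\eta\zeta|^2},
\qquad k_0=k(\cdot,0)=r|\phi'|.
\end{equation}
With derivatives taken in $x$, we have
\begin{gather}
r^i|\nabla^i\log k|\le C_i\quad(i\in\N),\qquad r\big|\nabla\log|\phi'|\big|\le C,\label{dk}\\
-r^2\Delta k^s=4s(1-s)k^s+4s^2k^{s+1},\qquad 0<s\le1.\label{lapk}
\end{gather}
To get the first estimate at a point $a$, write \eqref{k} with $\phi_a$ in place of $\phi$
and apply the Cauchy estimates. The second one is Koebe's. Since $r^2\Delta$ is
conformally invariant, \eqref{lapk} reduces to differentiating $(1-|\zeta|^2)^s$ in $\D$.

Finally, the growth estimate in $H^q$ and Prawitz's theorem give
\begin{equation}\label{praw}
g\in H^q\quad\Longrightarrow\quad |g(\zeta)|\le C(1-|\zeta|)^{-1/q}
\quad\Longrightarrow\quad h(\Omega)\ge q.
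\end{equation}

\section{Problem formulation and preliminary results}\label{s3}

\begin{definition}\label{def}
A \emph{solution} is a bounded smooth function $w$ on $\Omega\times(0,T)$ satisfying
\eqref{eq}. It \emph{steers} $w^0\in L^\infty(\Omega)$ to $w^T\in L^\infty(\Omega)$ if
$w(\cdot,t)$ tends in the sense of distributions to $w^0$ as $t\to0$ and to $w^T$ as
$t\to T$. A state that can be steered to $0$ is \emph{null-controllable}.
\end{definition}

If $\partial\Omega$ is smooth, the control in \eqref{bc} is the trace of $w$, and solutions
correspond exactly to bounded controls and bounded initial states. The definition lets
us treat arbitrary boundaries as well.

Our local estimates concern functions with controlled iterated Laplacians. Lemmas
\ref{lemB} and \ref{lemC} are both derived from the following one.

\begin{lemma}\label{lemA}
Let $K\subset\C$ be compact, $\rho>0$, $n\in\N$, and $L\ge2n/\rho$. Let $F$ be holomorphic
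and $z$ be smooth in $U=\{\dist(\cdot,K)<2\rho\}$. On $K'=\{0<\dist(\cdot,K)<\rho\}$, put
\[
z^*(x)=\max_{0\le i\le2n}\ \max_{|y-x|\le2n/L}L^{-2i}|\Delta^iz(y)|.
\]
Then, with an absolute constant $C$,
\[
\max_K|Fz|\le\Big(\frac{CL\diam U}n\Big)^{2n}
\max\Big\{L^{-2n}\max_K|F\Delta^nz|,\ \sup_{K'}|F|z^*\Big\}.
\]
\end{lemma}

\begin{proof}
The operator $\db^n$ has the fundamental solution $\bar x^{n-1}/(\pi(n-1)!\,x)$. Hence
$\sup|f|\le2(\diam U)^n\sup|\db^nf|/n!$ for $f\in C_0^\infty(U)$, and the same holds for
$\partial^n$. Applying these estimates to $Ff$ and to $\bar F\db^nf$, respectively, we get
\begin{equation}\label{poly}
\sup|Ff|\le(e\diam U/n)^{2n}\sup|F\Delta^nf|,\qquad f\in C_0^\infty(U).
\end{equation}
By \cite[Theorem 1.4.2]{Ho}, there is a cutoff $\chi$ equal to $1$ near $K$ and supported in
$K\cup K'$ whose derivatives of order $j\le2n$ are bounded by $(Cn/\rho)^j\le(CL)^j$.

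At the centre of a disc of radius $1/L$, we have
$|\nabla f|\le C(L\sup|f|+L^{-1}\sup|\Delta f|)$, the suprema being taken over the disc.
Iterating this inequality $j\le 2n$ times, we find that the derivatives of $z$ of order
$j$ are bounded by $(CL)^jz^*$ on $K'$. By the Leibniz formula,
$|\Delta^n(\chi z)|\le(CL)^{2n}z^*$ on $K'$. It remains to put $f=\chi z$ in \eqref{poly}.
\end{proof}

\begin{lemma}\label{lemB}
For each $b\ge1$, there is $\delta\in(0,1)$ with the following property. Let
$m\ge1/\delta$ and $N=\lfloor m\rfloor$. Let a real function $\Lambda\in C^3(\overline\D)$
satisfy
\[
\Lambda(0)=0,\qquad\Delta\Lambda(0)\le-m/b,\qquad|\nabla^i\Lambda|\le bm\quad(i=1,2,3),
\]
and let $z_0,\dots,z_N\in C^\infty(\overline\D)$ satisfy
\[
|z_i|\le b(\delta m)^{2i}e^\Lambda\quad(i\le N),\qquad
|\Delta z_i-z_{i+1}|\le b(\delta m)^{2i}e^{-m/2}\quad(i<N).
\]
Then $|z_0(0)|<1$.
\end{lemma}

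\begin{proof}
Here the constants depend only on $b$. By Taylor's formula, there are
$\rho=\rho(b)\in(0,1/3)$ and a holomorphic polynomial $P$ with $P(0)=0$ such that
\[
-m/4\le\Lambda(x)\le\re P(x)-m|x|^2/(8b),\qquad|x|\le3\rho.
\]
We first remove the errors $f_i=\Delta z_i-z_{i+1}$, which we extend by zero outside $\D$.
The functions
\begin{equation}\label{fund}
\Gamma_j(x)=\frac{|x|^{2j-2}}{2\pi\,4^{j-1}(j-1)!^2}\Big(\log|x|-\sum_{l=1}^{j-1}\frac1l\Big),
\qquad j\in\N,
\end{equation}
satisfy $\Delta\Gamma_{j+1}=\Gamma_j$, and $\Gamma_1$ is a fundamental solution of $\Delta$.
Their $L^1$ norms over $|x|\le2$ do not exceed $C4^{j-1}/(j-1)!^2$. Put
$e_i=\sum_{j=1}^{N-i}\Gamma_j*f_{i+j-1}$. Then $\Delta e_i=e_{i+1}+f_i$, and for
$\delta\le1/16$,
\[
|e_i|\le C(\delta m)^{2i}e^{-m/2+4\delta m}\le C(\delta m)^{2i}e^{-m/4}\quad\text{in }\D.
\]
Thus $z=z_0-e_0$ satisfies $|\Delta^iz|=|z_i-e_i|\le C(\delta m)^{2i}e^\Lambda$ for
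$|x|\le3\rho$ and $i\le N$.

Let $\delta\le\varepsilon\le\rho/2$. We apply Lemma \ref{lemA} with $K=\{|x|\le\rho\}$,
$F=e^{-P}$, $L=m$, and $n=\lfloor\varepsilon m\rfloor$. It gives
\[
|z(0)|\le C(C/\varepsilon)^{2n}\max\big\{\delta^{2n},\ e^{2bn-\rho^2m/(8b)}\big\}.
\]
Fix $\varepsilon$ such that $2\varepsilon(\log(C/\varepsilon)+b)\le\rho^2/(16b)$. For
$\delta\le\varepsilon/(2C)$, we obtain
\[
|z_0(0)|\le C\big(4^{-n}+e^{-\rho^2m/(16b)}+e^{-m/4}\big).
\]
Since $m\ge1/\delta$, this is less than $1$ if $\delta$ is small enough.
\end{proof}

The next lemma is a three circles inequality. It is essential that $c_0$ does not depend
on $s$.

\begin{lemma}\label{lemC}
Put $c_0=e^{-2}/5$. For each $s\ge1$, there is $\delta=\delta(s)\in(0,1)$ with the
following property. Let $a\in\Omega$, $m\ge1/\delta$, and $\mu=(\delta m/r(a))^2$. Let a
smooth function $z$ satisfy, for $0\le i\le m$,
\[
|\Delta^iz|\le\mu^i\ \text{ in }Q(a,s+3),\qquad|\Delta^iz|\le\mu^ie^{-m}\ \text{ in }Q(a,1).
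\]
Then $|z|\le\exp(-c_0e^{-s}m)$ in $Q(a,s+1)$.
\end{lemma}

\begin{proof}
By scaling, we may assume that $r(a)=1$. Put $K=\{1/2\le\ell(\cdot,a)\le s+2\}$. By
\eqref{koebe}, there is $\rho=\rho(s)\in(0,1)$ such that the $2\rho$-neighbourhood of $K$
lies in $Q(a,s+3)\cap\{|\phi_a|>e^{-2}\}$ and the $\rho$-neighbourhood of $Q(a,1/2)$ lies in
$Q(a,1)$.

Let $N=\lfloor m/4\rfloor$, so that $N\ge m/5$ for small $\delta$. Put $F=\phi_a^{-N}$ and
$\gamma(t)=-\log\tanh(t/2)$. Let $L=m$ and $n=\lfloor\varepsilon m\rfloor$, where
$\delta\le\varepsilon\le\rho/2$. We have $|F|\le e^{m/2}$ on $K\cup K'$. Hence $|F|z^*\le1$ on
the inner part of $K'$, while $|F|z^*\le e^{N\gamma(s+2)}$ on its outer part. By Lemma
\ref{lemA},
\[
\max_K|Fz|\le(C_s/\varepsilon)^{2n}\max\big\{\delta^{2n}e^{m/2},\ e^{N\gamma(s+2)}\big\}.
\]
Choose $\varepsilon$ so that $(C_s/\varepsilon)^{2n}\le\exp(Ne^{-s-2})$, and then $\delta$ so
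that $\delta^{2n}e^{m/2}\le1$. On $K\cap Q(a,s+1)$, we have $|F|\ge e^{N\gamma(s+1)}$, and
\[
\gamma(s+1)-\gamma(s+2)=\int_{s+1}^{s+2}\frac{dt}{\sinh t}\ge2e^{-s-2}.
\]
Therefore $|z|\le\exp(-Ne^{-s-2})$ there. In $Q(a,1/2)$, the assertion follows from the
hypothesis.
\end{proof}

\section{Controllability}\label{s4}

Our main result is the following.

\begin{theorem}\label{thpos}
Let $\Omega\subsetneq\R^2$ be simply connected, and let $2<p<h(\Omega)$. There is a dense
linear subspace $\mathscr D$ of $L^2(\Omega)$ such that, for all $T>0$ and
$w^0,w^T\in\mathscr D$, some solution $w$ steers $w^0$ to $w^T$ and satisfies
\begin{equation}\label{decay}
|w(x,t)|\le Ce^{-|x|^p},\qquad x\in\Omega,\ t\in(0,T).
\end{equation}
Moreover, for each $T>0$, a nonzero solution satisfying \eqref{decay} steers $0$ to $0$.
\end{theorem}

Since $p$ can be increased slightly, it is enough to prove \eqref{decay} with
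$e^{-c|x|^p}$ on the right. Throughout this section, $\sigma=1-1/p$, so that $2\sigma>1$.
We begin with the weight.

\begin{lemma}\label{weight}
There are $\varepsilon>0$ and a smooth function $\psi_1>0$ on $\Omega$ such that
\begin{gather}
\psi_1\ge r\jp x^{p-1}k_0^{-\varepsilon},\qquad\psi_1\ge r^p,\label{psi1}\\
-r^2\Delta\psi_1\ge c\psi_1,\qquad r^i|\nabla^i\psi_1|\le C\psi_1\quad(i=1,2,3).\label{psi2}
\end{gather}
In addition, $\psi_1\circ g$ is majorized by the Poisson integral of a function in
$L^1(\partial\D)$.
\end{lemma}

\begin{proof}
Choose $q$ with $p<q<\min\{h(\Omega),2p\}$ and $\varepsilon>0$ with
$p+\varepsilon<q(1-2\varepsilon)$. Put $s=1-\varepsilon$ and
\[
\psi_1(x)=C_0\int_\Omega k(x,y)^s\,\frac{\jp y^{p-1}}{r(y)k_0(y)^\varepsilon}\,dy.
\]
A change of variables and the Cauchy--Schwarz inequality give
\begin{align*}
\psi_1(0)&=C_0\int_\D(1-|\eta|^2)^{-2\varepsilon}\jp g^{p-1}|g'|\,d\eta\\
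&\le C_0\Big(\int_\Omega\jp y^{-2-2\varepsilon}dy\Big)^{1/2}
\Big(\int_\D(1-|\eta|)^{-4\varepsilon}\jp g^{2p+2\varepsilon}d\eta\Big)^{1/2}.
\end{align*}
By \eqref{praw}, the last integrand is at most
$C\jp g^q(1-|\eta|)^{1-4\varepsilon-2(p+\varepsilon)/q}$. This exponent exceeds $-1$, and
$g\in H^q$. Hence $\psi_1(0)<\infty$.

By \eqref{k},
\[
k(x,y)^s\le\Big|\frac{2(1-|\eta|^2)}{1-\bar\eta\zeta}\Big|^s
\le C\re\Big(\frac{1-|\eta|^2}{1-\bar\eta\zeta}\Big)^s.
\]
The right-hand side is a bounded positive harmonic function of $\zeta$, equal to
$Ck_0(y)^s$ at $\zeta=0$. Tonelli's theorem now gives the last assertion, and in
particular $\psi_1$ is locally bounded. Estimates \eqref{psi2} follow from \eqref{dk} and
\eqref{lapk}. Integrating only over $B_x$ and taking $C_0$ large, we get \eqref{psi1}.
\end{proof}

Put $\psi=A^p\psi_1$, where $A\ge1$ will be fixed in the next lemma. For a sequence
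$f=(f_n)_{n\ge0}$ in $C_0^\infty(\Omega)$ with finitely many nonzero terms, put
\begin{gather*}
S=\jp xe^{-\jp x^p}\sum_{n\ge0}\frac{|f_n|+r|\nabla f_n|}{(2n)!^\sigma},\qquad
S^*(y)=\sup_{B_y}S,\qquad\|f\|=\int_\Omega S^*,\\
V(x)=1+\int_\Omega\frac{k(x,y)}{k_0(y)}\,S^*(y)\,dy.
\end{gather*}
Then $\|\cdot\|$ is a norm, $V$ is smooth and superharmonic, and $V(0)=1+\|f\|$.

\begin{lemma}\label{apriori}
There are $A$ and $C$ with the following property. Let $(\varphi_n)_{n\ge0}$ be a sequence
in $C_0^\infty(\Omega)$ with finitely many nonzero terms, and let
$f_n=\Delta\varphi_n-\varphi_{n+1}$. Then
\[
|\varphi_0|\le C|\phi'|V\exp(\jp x^p+\psi)\quad\text{in }\Omega.
\]
\end{lemma}

\begin{proof}
In this proof, $c$ and $C$ depend neither on $A$ nor on the sequence or its indices.

\emph{Step 1: the weights.} For $j\ge0$, put
\[
\Psi_j=\psi^{1/p}(\psi+j+1)^\sigma,\qquad\Lambda_j=\jp x^p+\Psi_j,\qquad
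W_j=j!^\sigma|\phi'|Ve^{\Lambda_j}.
\]
Using \eqref{psi1} for the last inequality, we have
\begin{equation}\label{Psi}
\psi\le\Psi_j\le\psi+j+1,\qquad\Psi_{j+1}\le\Psi_j+1,\qquad r(\psi+j+1)^\sigma\le\Psi_j/A.
\end{equation}
The function $G(t)=t^{1/p}(t+j+1)^\sigma$ is concave, $tG'\ge G/p$, and
$t^i|G^{(i)}|\le CG$. Hence $\Psi_j$ satisfies \eqref{psi2} in place of $\psi_1$. Moreover,
\begin{equation}\label{osc}
r^i|\nabla^i\jp x^p|\le Cr\jp x^{p-1}\le C\Psi_j/A\quad(i=1,2,3).
\end{equation}
Therefore, for large $A$,
\begin{equation}\label{Lam}
-r^2\Delta\Lambda_j\ge c\Psi_j,\qquad r^i|\nabla^i\Lambda_j|\le C\Psi_j\quad(i=1,2,3).
\end{equation}
By \eqref{dk}, $r|\nabla\log(|\phi'|V)|\le C$. Thus $|\phi'|V$ and $\Psi_j$ vary by bounded
factors on each disc $B_x$.

\emph{Step 2: the system.} Put $y_{2n}=\varphi_n$, $y_{2n+1}=2\db\varphi_n$, $D_{2n}=2\db$,
and $D_{2n+1}=2\partial$. The difference $D_jy_j-y_{j+1}$ equals $0$ for $j=2n$ and $f_n$ for
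$j=2n+1$. The difference $\Delta y_j-y_{j+2}$ equals $f_n$ and $2\db f_n$, respectively.

Let $\vartheta=-r^2\Delta V/V$. By \eqref{lapk}, $0\le\vartheta\le4$. Since
$S^*(y)\ge S(x)$ for $|y-x|\le cr(x)$,
\[
\vartheta(x)V(x)=4\int_\Omega\frac{k(x,y)^2}{k_0(y)}S^*(y)\,dy
\ge\frac{cr(x)^2S(x)}{k_0(x)}=\frac{cr(x)S(x)}{|\phi'(x)|}.
\]
Together with $r\le C\jp x$, this gives
\begin{equation}\label{src}
r|D_jy_j-y_{j+1}|+r^2|\Delta y_j-y_{j+2}|
\le C\vartheta\,j!^\sigma|\phi'|Ve^{\jp x^p}\le C\vartheta W_j.
\end{equation}

Let $M$ be the maximum of $|y_j(x)|/W_j(x)$ over all $j$ and $x$. Since
$\Psi_0\le\psi+1$, it suffices to bound $M$, and we may assume that $M\ge1$. Fix $j$ and
$x$ at which the maximum is attained. Put $m=\Psi_j(x)>0$ and $\rho=r(x)/16$. If
$0\le i\le2m+2$, then $j+i\le5(\psi(x)+j+1)$. By \eqref{Psi},
$e\rho(j+i)^\sigma\le m/A$, and so
\begin{equation}\label{ratio}
\rho^i(j+i)!^\sigma\le(m/A)^ij!^\sigma,\qquad\rho^iW_{j+i}\le(m/A)^iW_j\quad\text{in }\Omega.
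\end{equation}

\emph{Step 3: $m$ is bounded.} For $\xi\in\overline\D$ and $0\le i\le m$, put
\[
z_i(\xi)=\rho^{2i}y_{j+2i}(x+\rho\xi)/y_j(x),\qquad
\Lambda(\xi)=\Lambda_j(x+\rho\xi)-\Lambda_j(x).
\]
By \eqref{osc}, the oscillation of $\jp\cdot^p$ on $B_x$ is at most $m/2$ for large $A$.
Hence \eqref{src} and \eqref{ratio} yield
\[
|z_i|\le C(m/A)^{2i}e^\Lambda,\qquad|\Delta z_i-z_{i+1}|\le C(m/A)^{2i}e^{-m/2}.
\]
By \eqref{Lam}, $\Lambda$ satisfies the conditions of Lemma \ref{lemB} with some $b\ge C$
independent of $A$. Let $\delta$ correspond to this $b$, and let $A\ge1/\delta$. Since
$z_0(0)=1$, that lemma shows that $m<1/\delta$.

\emph{Step 4: $M$ is bounded.} Now we allow $C$ to depend on $\delta$. Let $Y$ be a branch
of $\log y_j$ near $x$, and let $L=\log W_j$. The function $\re Y-L$ has a maximum at $x$.
Therefore, at this point,
\[
\partial Y+\overline{\db Y}=2\partial L,\qquad
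\Delta L\ge\re\Delta Y=\re\big(\Delta y_j/y_j-4\,\partial Y\,\db Y\big).
\]
Put $\alpha=r|D_jy_j|/|y_j|$ and $\beta=r^2|\Delta y_j|/|y_j|$. One of the numbers
$2r|\partial Y|$ and $2r|\db Y|$ equals $\alpha$, so the other is at most
$\alpha+2r|\nabla L|$. Thus
\[
-r^2\Delta L\le\beta+\alpha(\alpha+2r|\nabla L|).
\]
By \eqref{src} and \eqref{ratio}, $\alpha+\beta\le C(m/A+\vartheta/M)\le C$. We also have
$r|\nabla L|\le C$. On the other hand, $\log|\phi'|$ is harmonic and
$\Delta\log V\le\Delta V/V$, so $-r^2\Delta L\ge cm+\vartheta$. Consequently,
\[
cm+\vartheta\le C(m/A+\vartheta/M).
\]
If $A>C/c$, this implies $\vartheta<C\vartheta/M$, that is, $M<C$.
\end{proof}

From now on, $A$ is fixed. A sequence $(\omega_n)_{n\ge0}$ of smooth functions on $\Omega$
is called a \emph{chain} if, for some $c,C>0$,
\begin{equation}\label{chain}
\Delta\omega_0=0,\qquad\Delta\omega_{n+1}=\omega_n,\qquad
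|\omega_n(x)|\le C^{n+1}(2n)!^{-\sigma}e^{-c|x|^p}.
\end{equation}

\begin{theorem}\label{thchain}
Each harmonic function $\omega_0$ with $|\omega_0|\le C\exp(-\jp x^p-2\psi)$ is the first
term of a chain.
\end{theorem}

\begin{proof}
Let $\varphi_n$ and $f_n$ be as in Lemma \ref{apriori}. Since $r\circ g=(1-|\zeta|^2)|g'|$,
estimate \eqref{psi1} gives $|g'|/(\psi\circ g)\le(1-|\zeta|^2)^{\varepsilon-1}$. Using
$e^{-\psi}\le1/\psi$ and the superharmonicity of $V\circ g$, we obtain
\[
\Big|\int_\Omega\omega_0\varphi_0\Big|\le C\int_\Omega\frac{|\phi'|V}\psi
\le C\int_\D\frac{V\circ g}{(1-|\zeta|^2)^{1-\varepsilon}}\,d\zeta\le CV(0)=C(1+\|f\|).
\]
By homogeneity, the left-hand side is at most $C\|f\|$. Hence
$f\mapsto\int\omega_0\varphi_0$ is a well-defined bounded linear functional. Extend it to
all finite sequences by the Hahn--Banach theorem, and let the distribution $\omega_{n+1}$
be its restriction to the $n$th component. Then
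\[
\sum_{n\ge0}\omega_{n+1}(\Delta\varphi_n-\varphi_{n+1})=\int_\Omega\omega_0\varphi_0 .
\]
This means that $\Delta\omega_{n+1}=\omega_n$ for $n\ge0$. In particular, all $\omega_n$ are
smooth.

Fix $x$, and put $\rho=r(x)/16$ and $z_n(\xi)=\omega_n(x+\rho\xi)$. If $S$ is supported in
$B_x$, then $S^*$ is supported in a disc of radius $Cr(x)$. Therefore the bound on the
functional (or the hypothesis, for $n=0$) gives
\[
\Big|\int_\D z_nf\Big|\le C^{n+1}(2n)!^{-\sigma}e^{-c|x|^p}\|f\|_{C^1},\qquad f\in C^1_0(\D).
\]
The function $\Gamma_2$ from \eqref{fund} is of class $C^1$. If $\chi\in C_0^\infty(\D)$
equals $1$ near $0$, then $z_n(0)=\int\chi\Gamma_2\Delta^2z_n+\int\chi_1z_n$ with a fixed
$\chi_1\in C_0^\infty(\D)$. Here $\Delta^2z_n=\rho^4z_{n-2}$, where $z_{-1}=z_{-2}=0$, and
$\rho\le C\jp x$. This proves \eqref{chain}.
\end{proof}

Let $\mathscr D$ be the linear span of the terms of all chains. We prepare the proof of its
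density. By Lemma \ref{weight} and the inclusion $g\in H^p$, the function
$(\jp\cdot^p+2\psi)\circ g$ is majorized by the Poisson integral of some nonnegative
$H\in L^1(\partial\D)$. Let $E_n\circ g$ be the outer function that is positive at $0$ and
has boundary modulus $e^{-(H-n)_+}$. Put $E=E_0$. These functions are holomorphic and have
no zeros, and
\begin{equation}\label{E}
|E|\le e^{-\jp x^p-2\psi},\qquad|E_n|\le\min\{1,e^n|E|\},\qquad E_n\to1\ \text{pointwise}.
\end{equation}
By Theorem \ref{thchain}, every harmonic function that is $O(|E|)$ belongs to $\mathscr D$.

Let $\mathscr Y_j$ be the space of functions $\Phi$ such that
$\jp x^{-M}r^{-j}\Phi\in L^2(\Omega)$ for some $M\in\N$. Clearly,
$\mathscr Y_{j+1}\subset\mathscr Y_j$. Let $D$ be a homogeneous operator of order $j$ with
constant coefficients, and let $\Phi\in\mathscr Y_j$ and $D\Phi\in\mathscr Y_0$. If $f$ is smooth,
and $Df$ and $r^i\nabla^if$, $0\le i<j$, are $O(e^{-|x|})$, then
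\begin{equation}\label{parts}
\int_\Omega f\,D\Phi=(-1)^j\int_\Omega\Phi\,Df.
\end{equation}
Indeed, let $\chi_n=\chi(nk_0)$, where $\chi$ is smooth, $\chi=0$ on $[0,1]$, and $\chi=1$ on
$[2,\infty)$. Formula \eqref{parts} holds for $\chi_nf\in C_0^\infty(\Omega)$. By \eqref{dk},
$|D(\chi_nf)-\chi_nDf|\le Cr^{-j}e^{-|x|}$, so dominated convergence applies.

We denote by $\mathcal Cf(y)=\frac1\pi\int_\Omega f(x)(y-x)^{-1}dx$ the Cauchy transform.

\begin{lemma}\label{lemD}
Let $\Phi\in\mathscr Y_j$, and let $\int_\Omega\Phi F=0$ for all holomorphic $F=O(|E|^2)$.
Then $\Phi=\db Z$ for some $Z\in\mathscr Y_{j+1}$. The same is true with $\bar F$ and
$\partial$ in place of $F$ and $\db$.
\end{lemma}

\begin{proof}
Let $\Phi^\circ=\jp x^{-M}r^{-j}|\Phi|\in L^2(\Omega)$ and $N=M+j+3$. Then
$\jp x^{-N}\Phi\in L^1\cap L^2$. Testing with $FE_n^2$ and using \eqref{E}, we see that $\Phi$
annihilates all holomorphic $F=O(\jp x^{-N})$.

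The function $\kappa_y(x)=r(y)\phi_y(x)/(x-y)$ is holomorphic in $x$, has no zeros, and
equals $1$ at $y$. By the Schwarz lemma,
\[
|\kappa_y(x)|\le\min\{4,r(y)/|x-y|\}\le5/\lambda,\qquad\text{where }\lambda=1+|x-y|/r(y).
\]
Put $Z=\kappa_0^{-N}\mathcal C(\kappa_0^N\Phi)$. Then $\db Z=\Phi$. For fixed $y$, the quotient
$\big(\kappa_y(x)^N-\kappa_0(x)^N\kappa_0(y)^{-N}\big)/(y-x)$ is holomorphic in $x$ and is
$O(\jp x^{-N})$. Therefore $Z(y)=\mathcal C(\kappa_y^N\Phi)(y)$ for almost all $y$. Since
$r(x)\le4\lambda r(y)$ and $\jp x\le C\lambda\jp y$, we get
\[
\frac{|Z(y)|}{\jp y^Mr(y)^{j+1}}\le C\int_\Omega\frac{\Phi^\circ(x)\,dx}{r(y)|x-y|\lambda^3}.
\]
The kernel is a decreasing function of $|x-y|$ whose integral over $\C$ does not depend on
$y$. So the right-hand side is at most a constant times the Hardy--Littlewood maximal
function of $\Phi^\circ$, which belongs to $L^2$. The second assertion follows by
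conjugation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thpos}]
Let $(\omega_n)$ be a chain, and let $v$ be a Gevrey function of order
$\gamma\in(1,2\sigma)$ on $[0,T]$, i.e.\ $|v^{(n)}|\le C^{n+1}n!^\gamma$. By \eqref{chain}, the
series
\[
w(x,t)=\sum_{n\ge0}v^{(n)}(t)\,\omega_n(x)
\]
converges uniformly on $\Omega\times[0,T]$, and $|w|\le Ce^{-c|x|^p}$. It satisfies
\eqref{eq} in the sense of distributions, hence classically.

Let $\chi$ be a Gevrey function of order $\gamma$ that equals $1$ near $0$ and $0$ near $T$.
The choice $v=\chi t^n/n!$ steers $\omega_n$ to $0$. The choice $v=(1-\chi)(t-T)^n/n!$ steers
$0$ to $\omega_n$. By linearity, any two elements of $\mathscr D$ can be joined. If
$\omega_0=E$, and $v$ has compact support in $(0,T)$ and integral $1$, then $w$ steers $0$ to
$0$ and $\int_0^Tw\,dt=E\ne0$.

It remains to prove that $\mathscr D$ is dense. Let $\Phi_0\in L^2(\Omega)$ annihilate
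$\mathscr D$. We construct functions $\Phi_n\in\mathscr Y_{2n}$ that annihilate $\mathscr D$ and
satisfy $\Delta\Phi_{n+1}=\Phi_n$. Given $\Phi_n$, Lemma \ref{lemD} provides
$Z\in\mathscr Y_{2n+1}$ with $4\db Z=\Phi_n$. Let $F=O(|E|^2)$ be holomorphic. Then
$\bar F/E\in L^1\cap L^\infty$, so the function $U=E\,\mathcal C(\bar F/E)$ is $O(|E|)$. It is
harmonic because $\db U=\bar F$. Thus $U\in\mathscr D$, and by \eqref{parts},
\[
4\int_\Omega Z\bar F=-\int_\Omega\Phi_nU=0.
\]
Applying Lemma \ref{lemD} again, we get $\Phi_{n+1}\in\mathscr Y_{2n+2}$ with
$\partial\Phi_{n+1}=Z$. For any chain, the interior gradient estimate gives
$r\nabla\omega_{l+1}=O(e^{-|x|})$. Hence \eqref{parts} yields
$\int\Phi_{n+1}\omega_l=\int\Phi_n\omega_{l+1}=0$, which completes the induction.

Let $P$ be a polynomial in $x_1,x_2$, and let $n>\deg P$. Then $\Delta^n(PE)=0$. By the Cauchy
estimates, $r^i\nabla^i(PE)=O(e^{-|x|})$ for every $i$. Therefore
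\[
\int_\Omega\Phi_0PE=\int_\Omega\Phi_n\Delta^n(PE)=0.
\]
So the Fourier transform of $\Phi_0E$, extended by zero, is an entire function all of whose
derivatives vanish at the origin. As $E$ has no zeros, $\Phi_0=0$.
\end{proof}

\section{Lack of controllability}\label{s5}

Let $\mathscr G$ be the space of functions $f$ such that $e^{Nd^2}f\in L^\infty(\Omega)$ for all
$N>0$. Since $d(x)\le d(0)+|x|$, it contains all bounded functions that decrease faster than
every Gaussian.

\begin{theorem}\label{thneg}
Let $\Omega\subsetneq\R^2$ be simply connected, and let $h(\Omega)<2$. If a solution $w$ steers
$w^0\in\mathscr G$ to $w^T\in\mathscr G$, then $w=0$. In particular, no nonzero state in
$\mathscr G$ is null-controllable, and every solution is determined by its initial and end
states.
\end{theorem}

\begin{proof}
By scaling, we may assume that $T=1$ and $|w|\le1$. We extend $w$ by zero for
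$t\notin(0,1)$. Fix $p$ with $h(\Omega)<p<2$, and then $s\ge1$ such that
\[
\theta:=c_0e^{-s}\ge2e^{-2s/p}.
\]
Let $\delta=\delta(s)$ be given by Lemma \ref{lemC}. The constants below may depend on these
numbers. We fix $\tau\in(0,1/4)$ and then a large integer $J=J(\tau)$.

\emph{Step 1: a geodesic.} The function $r(x)e^{-\ell(x,0)/p}$ is unbounded. Indeed, otherwise
$|g'(\zeta)|\le C(1-|\zeta|)^{-1-1/p}$, and \eqref{praw} gives $h(\Omega)\ge p$. Let $a_0$ be a
maximum point of this function in a large closed hyperbolic disc centred at $0$. Put
$R=r(a_0)$ and $I=\lceil\ell(a_0,0)/s\rceil$. As the disc grows, both $R$ and $I$ tend to
infinity. We take them large in terms of $\tau$ and $J$.

For $j<I$, let $a_j$ be the point of the geodesic from $a_0$ to $0$ with $\ell(a_j,a_0)=js$.
Put $a_I=0$. Then $Q(a_{j+1},1)\subset Q(a_j,s+1)$, and by maximality,
\begin{equation}\label{geo}
r(a_j)^2\le(\theta/2)^jR^2\quad(j<I),\qquad r(0)^2\le(\theta/2)^{I-1}R^2.
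\end{equation}

\emph{Step 2: smallness of the Laplace transform.} Put $Q=Q(a_0,Js+3)$. By \eqref{koebe},
$d\ge c_JR$ on $Q$. Since $w^0,w^T\in\mathscr G$, we have $|w^0|+|w^T|\le e^{-R^2}$ on $Q$.

Let $e^{t\Delta}$ be the heat semigroup on $\R^2$. The function
$w-e^{t\Delta}(w^0\mathbf 1_Q)$ solves \eqref{eq} in $Q\times(0,1)$, is bounded by $2$, and has
zero initial value. Each point of $Q(a_0,1)$ is the centre of a disc of radius $cR$ contained
in $Q$. By the maximum principle, $|w|\le Ce^{-cR^2}$ on $Q(a_0,1)\times(0,1)$, with absolute
constants.

Put $U_\lambda=\int_0^1e^{-\lambda t}w\,dt$. Then $(\Delta-\lambda)U_\lambda=e^{-\lambda}w^T-w^0$.
For $\lambda\ge2$, using the resolvent on $\R^2$, put
\[
z=U_\lambda+(\lambda-\Delta)^{-1}\big((e^{-\lambda}w^T-w^0)\mathbf 1_Q\big).
\]
In $Q$, we have $\Delta z=\lambda z$, $|z-U_\lambda|\le e^{-R^2}$, and $|z|\le1$. In $Q(a_0,1)$, we
have $|z|\le e^{-m}$, where $m=c_1R^2$ and $c_1\in(0,1)$ is an absolute constant.

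Let $\lambda_0=(\delta\theta^Jm/R)^2$ and $\lambda_0/2\le\lambda\le\lambda_0$. By \eqref{geo},
$\lambda\le(\delta\theta^jm/r(a_j))^2$ for $j<J$. So Lemma \ref{lemC} applies successively at
$a_0,\dots,a_{J-1}$, with $\theta^jm$ in place of $m$. We obtain
\begin{equation}\label{seg}
|U_\lambda(x)|\le2e^{-\theta^Jm},\qquad x\in Q(a_J,1),\ \lambda\in[\lambda_0/2,\lambda_0].
\end{equation}

\emph{Step 3: return to the time variable.} The function $\lambda\mapsto U_\lambda(x)$ is entire
and bounded by $e^{|\lambda|}$. Put $\Lambda=c_2\theta^Jm/J$, where $c_2\in(0,1)$ is chosen below
independently of $J$. For large $J$, we have $1\le\Lambda/\lambda_0\le C\theta^{-J}$.

In the disc $|\lambda|<2\Lambda$, consider the Green potential of the uniform probability measure
on $[\lambda_0/2,\lambda_0]$. It is at most $\log(C\Lambda/\lambda_0)$ everywhere and at least $c$
for $|\lambda|\le\Lambda$. Hence the harmonic measure of the segment is at least $c_3/J$ for
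$|\lambda|\le\Lambda$, where $c_3\in(0,1)$ does not depend on $c_2$ or $J$. Take $c_2=c_3/4$. By
\eqref{seg} and the two constants theorem,
\begin{equation}\label{disc}
\log|U_\lambda(x)|\le2\Lambda-\frac{c_3}J(\theta^Jm-1)\le-\Lambda,
\qquad x\in Q(a_J,1),\ |\lambda|\le\Lambda.
\end{equation}

For $n\in\N$ and $\nu>0$, let $\beta_{n,\nu}$ be the convolution of $n$ copies of a fixed smooth
probability density rescaled to $[-\nu/n,\nu/n]$. It is supported in $[-\nu,\nu]$, and with an
absolute constant $C_1\ge1$,
\begin{equation}\label{spl}
\|\beta_{n,\nu}^{(i)}\|_{L^1}\le(C_1n/\nu)^i,\qquad0\le i\le n.
\end{equation}
Put $n=\lfloor\tau\Lambda/(eC_1)\rfloor$ and $w_J=w*\beta_{n,\tau}$, the convolution being taken
in $t$. The Fourier transform of $w(x,\cdot)$ is $U_{i\xi}(x)$, and it is bounded by $1$. That of
$\beta_{n,\tau}$ is bounded by $\min\{1,(\Lambda/(e|\xi|))^n\}$. By \eqref{disc} and Fourier
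inversion, $|w_J|\le C\Lambda e^{-n}\le e^{-m_J}$ on $Q(a_J,1)\times\R$. Here and below,
\[
m_j=c_4\tau\theta^jR^2/J,\qquad J\le j\le I,
\]
and $c_4>0$ does not depend on $\tau$, $J$, or $R$.

\emph{Step 4: propagation to the origin.} For $J\le j<I$, put
\[
\tau_j=\frac{2C_1r(a_j)^2}{\delta^2m_j},\qquad w_{j+1}=w_j*\beta_{\lceil m_j\rceil,\tau_j}.
\]
By \eqref{geo}, $\sum_j\tau_j\le CJ2^{-J}/\tau$. We choose $J$ so large that this is at most
$\tau$. By \eqref{geo} again,
\begin{equation}\label{mI}
m_j\ge m_I\ge c\tau2^Ir(0)^2/J,
\end{equation}
so $m_j\ge1/\delta$ when $I$ is large. Put $t_j=\tau+\sum_{J\le i<j}\tau_i\le2\tau$. Then
$|w_j|\le1$, and $w_j$ solves \eqref{eq} for $t_j<t<1-t_j$. We claim that
\[
|w_j|\le e^{-m_j}\quad\text{on }Q(a_j,1)\times(t_j,1-t_j),\qquad J\le j\le I.
\]
This has been proved for $j=J$. Suppose that it holds for some $j<I$. For
$t_{j+1}<t<1-t_{j+1}$, we have $\Delta^iw_{j+1}=w_j*\beta^{(i)}_{\lceil m_j\rceil,\tau_j}$. Also,
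$C_1\lceil m_j\rceil/\tau_j\le(\delta m_j/r(a_j))^2$. By \eqref{spl}, Lemma \ref{lemC} applies to
$w_{j+1}(\cdot,t)$ with $a=a_j$ and $m=m_j$. It gives the claim for $j+1$.

The function $w_I$ is the convolution of $w$ with a probability density supported in
$[-2\tau,2\tau]$. Thus, for $x\in Q(0,1)$ and $2\tau<t<1-2\tau$,
\[
|w(x,t)|\le e^{-m_I}+\max_{|t'-t|\le2\tau}|w(x,t')-w(x,t)|.
\]
We let $I\to\infty$, using \eqref{mI}, and then $\tau\to0$. It follows that $w=0$ on
$Q(0,1)\times(0,1)$. Since $w$ is real analytic in $x$, it vanishes everywhere.
\end{proof}

For starlike domains, uniqueness of the control can be decided in the critical case too.

\begin{corollary}\label{star}
Let $\Omega\subsetneq\R^2$ be starlike with respect to $0$. If $\Omega$ contains an open quadrant,
then every solution is determined by its initial and end states. Otherwise $h(\Omega)>2$, so
Theorem \ref{thpos} applies and this uniqueness fails.
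\end{corollary}

\begin{proof}
By linearity and analyticity in $x$, the first assertion reduces to the case where $\Omega$ is a
quadrant and $w$ steers $0$ to $0$. Place the vertex at the origin. Extend $w$ by zero in $t$, and
shift time so that its support lies in a compact subinterval of $(-\infty,0)$. The Appell transform
\[
\widetilde w(x,t)=t^{-1}e^{-|x|^2/(4t)}w(x/t,-1/t),\qquad t>0,
\]
solves \eqref{eq} in the quadrant, has compact support in $t$, and is $O(e^{-c|x|^2})$. Its moments
$U_j=\int t^j\widetilde w\,dt$ satisfy $\Delta U_j=-jU_{j-1}$. If $w\ne0$, there is a first nonzero
moment $U$, and it is harmonic. The functions $\partial U$ and $\partial\bar U$ are holomorphic and
are $O(e^{-c|x|^2})$ in a translated quadrant. Squaring the variable turns them into bounded
holomorphic functions that are $O(e^{-c|\zeta|})$ in a half-plane. Such functions vanish. Hence $U$
is constant, and so $U=0$, a contradiction.

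Now suppose that $\Omega$ contains no quadrant. Consider the directions of those rays from $0$ that
leave $\Omega$. The open arcs of length $\pi/2$ centred at these directions cover the circle. Taking
a finite subcover, we see that, outside a disc, $\Omega$ omits finitely many rays with consecutive
angles at most $\alpha<\pi/2$. The function $-\log|\phi|$, extended by zero, is bounded and
subharmonic outside this disc and vanishes on the rays. By the maximum principle,
$1-|\phi(x)|\le C|x|^{-\pi/\alpha}$. Now \eqref{praw} gives $h(\Omega)\ge\pi/\alpha>2$
(cf.\ \cite{Ha}).
\end{proof}

\section{Examples}\label{s6}

\begin{example}
For a sector of opening $\alpha$, we have $h=\pi/\alpha$. Thus the null-controllable states of an
acute sector, of which Escauriaza's example is one, are dense in $L^2$. The half-plane studied in
\cite{FKh} has $h=1$. By Theorem \ref{thneg}, no nonzero state decreasing faster than every Gaussian
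can be reached there exactly from $0$ by a bounded control, although each is reached approximately.
\end{example}

\begin{example}
Let $\Omega$ be the plane slit along the $n$ rays $\{x\mid x^n\in[1,\infty)\}$. Then
$g(\zeta)=4^{1/n}\zeta(1+\zeta^n)^{-2/n}$ and $h=n/2$. For $n\ge5$, Theorem \ref{thpos} applies. For
$n\le3$, Theorem \ref{thneg} applies. By Corollary \ref{star}, the control is determined by the
initial and end states iff $n\le4$. Here the two sides of a slit are controlled independently.
\end{example}

\begin{example}
Let $\varkappa>0$. The function $\zeta^{2/(1-i\varkappa)}$ maps the right half-plane conformally onto
the complement of the closure of a rotated copy of the spiral $\{e^{(1+i\varkappa)t}\mid t\in\R\}$.
Its modulus is comparable to $|\zeta|^{2/(1+\varkappa^2)}$, so $h=(1+\varkappa^2)/2$. Theorem
\ref{thpos} applies for $\varkappa>\sqrt3$, and Theorem \ref{thneg} applies for $\varkappa<\sqrt3$.
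These domains neither contain a sector nor lie in one, so the results for sectors give no
information about them.
\end{example}

\begin{example}
If $\Omega$ has finite area, then $g'\in L^2(\D)$, so $g$ grows at most logarithmically and
$h=\infty$ by \eqref{praw}. Theorem \ref{thpos} then holds for every $p>2$, whatever the number and
the shape of the ends of $\Omega$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Be} B. Berndtsson, \emph{Weighted estimates for $\bar\partial$ in domains in $\mathbb C$},
Duke Math. J. \textbf{66} (1992), 239--255.

\bibitem{Bu} D.L. Burkholder, \emph{Exit times of Brownian motion, harmonic majorization, and Hardy
spaces}, Adv. Math. \textbf{26} (1977), 182--205.

\bibitem{Du} P.L. Duren, \emph{Univalent Functions}, Springer, New York, 1983.

\bibitem{EKPV} L. Escauriaza, C.E. Kenig, G. Ponce, and L. Vega, \emph{Hardy uncertainty principle,
convexity and parabolic evolutions}, Comm. Math. Phys. \textbf{346} (2016), 667--678.

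\bibitem{ESS} L. Escauriaza, G. Seregin, and V. \v Sver\'ak, \emph{Backward uniqueness for the heat
operator in half-space}, St. Petersburg Math. J. \textbf{15} (2004), 139--148.

\bibitem{FKh0} L. Fardigola and K. Khalina, \emph{Reachability and controllability problems for the
heat equation on a half-axis}, J. Math. Phys. Anal. Geom. \textbf{15} (2019), 57--78.

\bibitem{FKh} L. Fardigola and K. Khalina, \emph{Approximate controllability problems for the heat
equation in a half-plane controlled by the Dirichlet boundary condition with a bounded control},
arXiv:2506.10466.

\bibitem{FI} A. Fursikov and O.Yu. Imanuvilov, \emph{Controllability of Evolution Equations},
Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GM} V.P. Gurarii and V.I. Matsaev, \emph{Completeness of sequential estimation plans for
Wiener processes with drift, and some uniqueness theorems}, Zap. Nauchn. Sem. LOMI \textbf{126}
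(1983), 69--72 (Russian).

\bibitem{Ha} L.J. Hansen, \emph{Hardy classes and ranges of functions}, Michigan Math. J.
\textbf{17} (1970), 235--248.

\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I},
Springer, Berlin, 1983.

\bibitem{LMR} B. Laroche, P. Martin, and P. Rouchon, \emph{Motion planning for the heat equation},
Internat. J. Robust Nonlinear Control \textbf{10} (2000), 629--643.

\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur},
Comm. Partial Differential Equations \textbf{20} (1995), 335--356.

\bibitem{LS} L. Li and V. \v Sver\'ak, \emph{Backward uniqueness for the heat equation in cones},
Comm. Partial Differential Equations \textbf{37} (2012), 1414--1429.

\bibitem{MRR} P. Martin, L. Rosier, and P. Rouchon, \emph{Null controllability of the heat equation
using flatness}, Automatica \textbf{50} (2014), 3067--3076.

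\bibitem{MZ} S. Micu and E. Zuazua, \emph{On the lack of null-controllability of the heat equation
on the half space}, Port. Math. \textbf{58} (2001), 1--24.

\bibitem{Mi} L. Miller, \emph{On the null-controllability of the heat equation in unbounded
domains}, Bull. Sci. Math. \textbf{129} (2005), 175--185.

\bibitem{Ru} A. R\"uland, \emph{On the backward uniqueness property for the heat equation in
two-dimensional conical domains}, arXiv:1310.6655.

\bibitem{WW} J. Wu and W. Wang, \emph{On backward uniqueness for the heat operator in cones},
arXiv:1310.6249.

\end{thebibliography}
\end{document}
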